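\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TU}{\mathrm{TU}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf Topping Up When Demand Curves Cross}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
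\maketitle

\begin{abstract}
\noindent
We compare in-kind programs that let recipients buy more of the good privately with programs that forbid it, when consumers differ in both the level and the elasticity of demand. There is one good, utility is quasilinear, and programs are deterministic. If elasticity classes are ordered, one recursion solves the planner's problem under either rule, for any bounded density of demand levels and any bounded welfare weights. It is exact on an $n\times n$ grid of quantities and prices, takes polynomially many steps, and comes within $O(n^{-1/2})$ of the unrestricted optimum. We then ask which one-dimensional conclusions of Kang and Watt (2026) survive. For small programs at interior quantities in smooth economies, their intervention statistic remains exact with topping up. Without topping up, it is exact throughout a range of quantities if and only if explicit covariance inequalities hold there. Topping up is no longer harmless when need rises with demand: if the cost of funds lies strictly between the mean and the largest welfare weight, any small enough share of sufficiently inelastic consumers makes a ban strictly valuable, even when elasticity is independent of need. Finally, the first-order condition and a one-parameter family of sawtooth reforms decide, up to a boundary case, whether a regular interior subsidy withstands all small reforms, including kinks and notches.
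\\[2ex]
{\em JEL classification}: C61, D82, H21, H42\\[1ex]
{\em Keywords}: in-kind redistribution, topping up, multidimensional screening, heterogeneous elasticities, sufficient statistics
\end{abstract}

\clearpage
\section{Introduction}\label{sec:intro}

Two families that rent the same apartment need not respond alike to housing assistance. One would move to a smaller unit for a modest saving, while the other would pay a great deal to keep its space. A voucher that both can supplement treats them identically. An offer of a smaller unit that cannot be supplemented separates them. A ban on \emph{topping up} therefore sorts people by how flexible they are, as well as by how much they want.

\citet{CG08} identified the comparison of programs with and without topping up, and the characterization of the best program of each kind, as open problems. \citet{KW26} address both when consumers differ in a single demand parameter. They find a sufficient statistic for intervention under each rule, show that topping up costs nothing when need rises with demand, and derive the optimal subsidies for monotone welfare weights. In their model demand curves never cross, so two people who buy the same amount have the same elasticity. Without that restriction, incentive constraints bind between distant options, and ironing no longer solves the problem.

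This paper removes the restriction and takes up three questions. How can the best program be found under each rule? Which of the one-dimensional comparisons remain valid? And when should a program be a smooth subsidy at all?

We keep the institutions of \citet{KW26}. A competitive market sells the good at marginal cost. A planner, who values a dollar of public funds at $\alpha$, offers a voluntary menu of quantities and nonnegative payments. A consumer has a demand level $\theta$ and an elasticity class $e$, both private, and a welfare weight $\omega(\theta,e)$. Menus are deterministic throughout.

Our first result solves the planner's problem globally. Suppose the classes can be ranked by elasticity. An option that one class skips is then skipped by every more elastic class. The order in which options are abandoned arranges any menu into a binary tree, and welfare is additive over this tree. Theorem~\ref{thm:tree} turns this into a Bellman equation. The equation is exact on a grid, takes polynomially many steps, and approximates the unrestricted optimum at an explicit rate. It needs bounds on the density and the weights, but no monotonicity, independence, or hazard-rate condition. The two rules differ only in which leaves the tree may have.

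Our second result concerns the decision to intervene. Let $x$ be laissez-faire consumption and $\eps$ the absolute slope of demand. Consider small programs at interior quantities in a smooth economy. With topping up, the best social return per dollar is the largest upper-tail mean $\E[\omega\mid x\ge y]$, whatever the elasticities. Without topping up, the one-dimensional theory suggests the largest value of $\E[\omega\mid x=y]$. Theorem~\ref{thm:scope} shows that this is right on every subinterval of a range if and only if
\[
2\Cov\big(\omega,\min\{\eps,\lambda\}\mid x=y\big)\le \E\!\left[\omega\,\frac{\min\{\eps,\lambda\}^2}{\eps}\;\middle|\;x=y\right]
\]
for all $y$ in the range and all $\lambda>0$. When the inequality fails, the planner gains by attaching subsidies to a set of standard sizes, which flexible consumers reach more cheaply than others.

Our third result concerns the case in which need rises with demand. Start from any one-dimensional economy of this kind with $\E[\omega]<\alpha<\max\omega$. Make a small random share of consumers inelastic, leaving their laissez-faire consumption and their weights unchanged. By Theorem~\ref{thm:positive}, a ban strictly raises optimal welfare once they are inelastic enough. The joint distribution of consumption and need is therefore not enough to conclude that topping up is harmless.

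Our fourth result concerns the form of the subsidy. A schedule can be reformed by kinks, notches, and holes of any shape. Theorem~\ref{thm:smooth} shows that, for a regular interior schedule satisfying the first-order condition, only a one-parameter family of \emph{sawtooth} reforms has to be checked. Weak inequalities are necessary for local optimality, and strict ones are sufficient. A schedule can fail this test while satisfying the usual second-order condition strictly.

The method behind Theorems~\ref{thm:tree}, \ref{thm:scope}, and~\ref{thm:smooth} is to follow a fixed menu as elasticity rises. Options drop out and never return. Globally, this yields the tree. Locally, it makes total squared displacement a concave function of squared responsiveness, and the sawteeth generate the extreme rays of that cone of functions.

\subsection{Related Literature}

The closest paper is \citet{KW26}, whose model is the one-class case of ours. Their intervention criteria are global, and their solutions are in closed form. Our criteria concern small programs, and our solution is recursive. The idea that restrictions on recipients improve targeting is due to \citet{NZ82}; see also \citet{BC91} and, on topping up, \citet{BC98}. Screening on flexibility is an instance of that idea.

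Nonlinear pricing with two characteristics and one good goes back to \citet{LMR87}. The demand-profile method prices each increment separately \citep{W93}, and can fail when consumers skip increments \citep{RS03}. \citet{DS17} develop a characterization through the sets of types that buy each quantity, and \citet{AP25} obtain solutions under a nestedness condition on those sets. Theorem~\ref{thm:tree} adds to the demand profile an exact correction for skipping, for every distribution. On the computational side, \citet{CRTT22} show that revenue-maximizing pricing of ordered items with unrestricted valuations is strongly NP-hard. They give an approximation scheme whose exponent grows with the accuracy. \citet{CENS12} study approximation in low-dimensional pricing problems, and \citet{SKYZ25} make a two-dimensional tax problem tractable by allowing lotteries. We obtain an additive guarantee with a fixed exponent for deterministic menus. Our recursion has the shape of the classical one for triangulating a polygon \citep{K80}. What is new is that screening reduces to it.

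The first-order condition in Theorem~\ref{thm:smooth} is the analogue of the tax formulas of \citet{S01} and \citet{JL21}, which \citet{BD21} extend to taxpayers who jump. \citet{SS} show that a second-order necessary condition for smooth reforms can fail when elasticities vary within an income level. The corresponding condition in our model is one member of the sawtooth family. The whole family plays the role of the Weierstrass condition in the calculus of variations. Our concavity lemma is a version of the classical fact that solutions of Burgers' equation lose energy at shocks, which merge but never split \citep{H50,L57}. We give an elementary proof.

\subsection{Organization}

Section~\ref{sec:framework} sets out the model and Section~\ref{sec:tree} solves it. Section~\ref{sec:compare} compares the two rules, Section~\ref{sec:smooth} treats smooth subsidies, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the proofs.

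\section{Framework}\label{sec:framework}

\subsection{Setup}

A unit mass of consumers can buy any quantity $q\in[0,A]$ in a private market at unit price $c>0$, which is also the planner's unit cost. A consumer has a \emph{level} $\theta$ in a compact interval $\Theta\subset\R_{++}$ and a \emph{class} $e\in[0,1]$. If he consumes $q$ and pays $t$, his utility is
\[
\theta v_e(q)-t .
\]
The functions $v_e$, $v_e'$, and $v_e''$ are jointly continuous in $(e,q)$, with $v_e(0)=0$ and $v_e'>0>v_e''$. Classes have an arbitrary distribution $G$, possibly discrete, with support $\cE$. Given $e$, the level has density $f(\theta\mid e)$. The welfare weight is $\omega(\theta,e)\ge0$. Both $f$ and $\omega$ are measurable and bounded, and $f$ may vanish.

We write $x$ for a consumer's laissez-faire consumption and $U^{\LF}$ for his laissez-faire utility. At quantity $q$, the price elasticity of class $e$ is $-v_e'(q)/[qv_e''(q)]$.

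\subsection{Social Planner's Problem}

The planner offers a compact menu of options $(q,t)$ with $t\ge0$. Without topping up, a consumer takes one option or uses the market. With topping up, he may also add market purchases to an option. In either case, let $T(q)$ be the least he can pay for a total quantity $q$, and let $S(q)=cq-T(q)$ be the implied subsidy.

A \emph{program} is thus an upper semicontinuous function $S$ with $0\le S(q)\le cq$. Every such function arises from a menu without topping up. Allowing topping up replaces $S$ by its running maximum, so the programs available under that rule are exactly the nondecreasing ones.

A consumer obtains $U(\theta,e)=\max_q[\theta v_e(q)-T(q)]$. Within a class, choices are nondecreasing in $\theta$ and unique for almost every $\theta$. Writing $q$ for the quantity chosen, welfare is
\[
W(S)=\E\big[\omega U-\alpha S(q)\big],\qquad \alpha>0 .
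\]
Let $W^*$ be the supremum of $W$ over all programs and $W^*_{\TU}$ its supremum over nondecreasing programs. The \emph{screening cost of topping up} is $W^*-W^*_{\TU}\ge0$.

\section{Optimal Redistribution: Ordered Elasticities}\label{sec:tree}

The next assumption is used only in this section.

\begin{assumption}[ordered elasticities]\label{ass:order}
For each $q$, the ratio $-v_e''(q)/v_e'(q)$ is nonincreasing in $e$.
\end{assumption}

Higher classes are then more elastic at every quantity. Exponential utilities with different curvatures are an example, as are power utilities with a common shift and different exponents.

\subsection{Characterization of the Optimal Programs}

Fix $n$ and let $\Delta=A/n$. For integers $0\le k\le j\le n$, the grid point $a=(j,k)$ stands for the option $(q_a,t_a)=(j\Delta,kc\Delta)$. Write $a\prec b$ if both coordinates of $b$ are strictly larger. A step from $(j,k)$ to $(j',k')\succ(j,k)$ is \emph{admissible} if
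\[
\begin{cases}
k'\le j+1,&\text{without topping up},\\
k'=k+1,&\text{with topping up}.
\end{cases}
\]
A \emph{ladder} is a chain $a_0\prec\dots\prec a_m$, $m\ge0$, with admissible steps, $t_{a_0}=0$, and $q_{a_m}=A$. Admissibility ensures that a ladder already contains, up to rounding, whatever the market could add to it. The \emph{value} of a ladder is welfare when all consumers choose from it.

A consumer who takes option $a$ contributes
\[
g(a;\theta,e)=\omega(\theta,e)\,[\theta v_e(q_a)-t_a]+\alpha\,(t_a-cq_a)
\]
to welfare. For $a\prec b$, define the indifferent level and the social value of offering the upgrade from $a$ to $b$:
\[
\theta_e(a,b)=\frac{t_b-t_a}{v_e(q_b)-v_e(q_a)},\qquad
\pi_e(a,b)=\int_{\theta>\theta_e(a,b)}\big[g(b;\theta,e)-g(a;\theta,e)\big]f(\theta\mid e)\dd\theta .
\]
We add fictitious classes $e>1$, which have no mass, by setting $v_e=[\exp((e-1)v_1)-1]/(e-1)$. For $a\prec b\prec d$, let
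\[
\kappa(a,b,d)=\min\{e\ge0:\theta_e(a,b)\ge\theta_e(b,d)\}.
\]
This is the first class that skips $b$ when $a$ and $d$ are available. The fictitious classes make it finite. The \emph{skipping correction} is
\[
\Xi(a,b,d)=\int_{e\ge\kappa(a,b,d)}\big[\pi_e(a,d)-\pi_e(a,b)-\pi_e(b,d)\big]\dd G(e).
\]

Let $V_0(a,d)=\int\pi_e(a,d)\dd G(e)$ if the step from $a$ to $d$ is admissible, and $V_0(a,d)=-\infty$ otherwise. For $a\prec d$ and $z\in[0,\infty]$, define by induction on $q_d-q_a$
\begin{equation}\label{eq:bellman}
V(a,d;z)=\max\Bigg\{V_0(a,d),\ \max_{\substack{a\prec b\prec d\\ \kappa=\kappa(a,b,d)\le z}}\big[V(a,b;\kappa)+V(b,d;\kappa)+\Xi(a,b,d)\big]\Bigg\}.
\end{equation}
An empty maximum is $-\infty$, and $V(a,a;z)=0$.

\begin{theorem}\label{thm:tree}
Under Assumption~\ref{ass:order}, and under either rule:
\begin{enumerate}[label=(\roman*)]
\item the largest value of a ladder is
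\[
W_n=\max\big\{\E[g(a;\theta,e)]+V(a,d;\infty):\ t_a=0,\ q_d=A,\ a\prec d\text{ or }a=d\big\};
\]
\item given the $O(n^6)$ numbers $\kappa$, $\Xi$, $V_0$, and $\E[g]$, a best ladder is found in $O(n^8)$ additions and comparisons;
\item both $W_n$ and the welfare of the program generated by a best ladder are within $Kn^{-1/2}$ of the optimum over all programs, namely $W^*$ or $W^*_{\TU}$.
\end{enumerate}
The constant $K$ depends only on $c$, $A$, $\alpha$, $\Theta$, the upper bounds on $f$ and $\omega$, and the upper and lower bounds on $v_e'$.
\end{theorem}

\subsection{Discussion}

In \eqref{eq:bellman}, the planner fills the gap between $a$ and $d$ with options that class $z$ skips. She first picks the option $b$ that is the last to be abandoned as elasticity rises. Classes above its threshold go straight from $a$ to $d$. Classes below it treat $b$ as a dividing point, so the two sides can be designed separately. The threshold is all that one side needs to know about the other.

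The demand-profile method adds the values $V_0$ of consecutive upgrades, as if no consumer ever rejected one upgrade and accepted a later one. The terms $\Xi$ are exactly what that calculation omits. The fictitious classes serve the purpose of ironing: they keep the indifferent levels in order across options that no actual class skips.

Since the rule enters only through $V_0$, running the recursion twice gives the screening cost of topping up to any accuracy. The work is polynomial in the inverse of the error. This is the number to set against the expense of enforcing a ban.

\section{Topping Up vs.~No Topping Up}\label{sec:compare}

We now turn to explicit comparisons. The local results use the following smoothness condition.

\begin{definition}\label{def:regular}
A program $\bar S$ is \emph{regular} on an open interval $N\subset(0,A)$ if it is twice continuously differentiable on $N$ and the levels $\vartheta_e(y)=[c-\bar S'(y)]/v_e'(y)$, for $e\in\cE$ and $y\in N$, satisfy:
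\begin{enumerate}[label=(\roman*)]
\item $\vartheta_e(y)$ is interior to $\Theta$, $\vartheta_e'(y)>0$, and $y$ is the unique best choice of type $(\vartheta_e(y),e)$;
\item on the set of these types, $f$ is positive, and $f$, $\partial_\theta f$, and $\omega$ are jointly continuous.
\end{enumerate}
\end{definition}

For a regular program, define
\[
h_e(y)=f(\vartheta_e(y)\mid e)\,\vartheta_e'(y),\qquad \eps_e(y)=\frac1{\vartheta_e'(y)\,v_e'(y)} .
\]
Here $h_e$ is the density of consumption in class $e$. The \emph{responsiveness} $\eps_e$ is the rise in consumption per unit rise in the marginal subsidy. Laissez-faire is the program $\bar S=0$. It is regular on any range of quantities that every class consumes with a smooth positive density and continuous weights, and $\eps$ is then the absolute slope of demand. We write $\eps\wedge\lambda$ for $\min\{\eps,\lambda\}$.

\subsection{When Does a Small Program Pay?}

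For a nondegenerate compact interval $I\subset N$, consider menus with quantities in $I$, subsidies of at most $\delta$, and positive cost. The best social return per dollar of a small program is
\[
R(I)=\lim_{\delta\downarrow0}\ \sup\ \frac{\E[\omega\,(U-U^{\LF})]}{\E[S(q)]}
\]
when topping up is banned. Define $R_{\TU}(I)$ in the same way when it is allowed. If the return exceeds $\alpha$, arbitrarily small programs on $I$ improve on laissez-faire. If it is below $\alpha$, no sufficiently small one does.

\begin{theorem}\label{thm:scope}
Suppose laissez-faire is regular on $N$. For every nondegenerate compact interval $I\subset N$,
\[
R_{\TU}(I)=\max_{y\in I}\E[\omega\mid x\ge y]\qquad\text{and}\qquad R(I)\ge\max_{y\in I}\E[\omega\mid x=y].
\]
The second relation is an equality for every such $I$ if and only if
\begin{equation}\label{eq:cov}
2\Cov(\omega,\eps\wedge\lambda\mid x=y)\le\E\!\left[\omega\,\frac{(\eps\wedge\lambda)^2}{\eps}\;\middle|\;x=y\right]\qquad\text{for all }y\in N,\ \lambda>0 .
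\end{equation}
\end{theorem}

A small subsidy can screen on flexibility only near quantities where it changes quickly. A nondecreasing subsidy has only a small total rise to spend, so it screens a vanishing fraction of its recipients in this way. Under a ban the subsidy can rise and fall repeatedly, and every recipient can be made to choose between staying put and moving to a nearby standard size. The left side of \eqref{eq:cov} is the gain from directing spending toward those who move. The right side is the welfare-weighted cost of moving.

\begin{corollary}\label{cor:two}
The inequalities in \eqref{eq:cov} hold at $y$ if $\E[\omega\mid x=y,\eps]$ is nonincreasing in $\eps$. They also hold, for any weights, if $\max_{e\in\cE}\eps_e(y)\le2\min_{e\in\cE}\eps_e(y)$. The factor $2$ cannot be increased.
\end{corollary}

For an example of failure, suppose that two equally large groups consume $y$, with $(\omega,\eps)=(1,1)$ and $(3,12)$. At $\lambda=4$, the left side of \eqref{eq:cov} is $3$ and the right side is $5/2$. A dollar can then be made to yield more than the mean weight of $2$, although the two groups buy the same amount.

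\subsection{Is Topping Up Harmless Under Positive Correlation?}

That example relies on a correlation between need and flexibility. The next result does not, and it concerns globally optimal programs.

Call a one-class economy \emph{positively correlated} if its density is continuous and positive on $\Theta$, laissez-faire demand is interior, and $\omega$ is continuous and strictly increasing. \citet[Corollary~2]{KW26} prove that $W^*=W^*_{\TU}$ in such an economy. Perturb it as follows. For a share $\beta$ of consumers, drawn independently of $\theta$, replace the marginal utility $\theta v'(q)$ by
\[
c\,\big[\theta v'(q)/c\big]^k,\qquad k>1 .
\]
These consumers keep their weights and their laissez-faire consumption, and their elasticity is divided by $k$. They form a second class, with level $c^{1-k}\theta^k$.

\begin{theorem}\label{thm:positive}
Consider any positively correlated economy with $\E[\omega]<\alpha<\max\omega$. There is $\bar\beta>0$ such that, for every $\beta\in(0,\bar\beta)$, the perturbed economies satisfy
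\[
\liminf_{k\to\infty}\,\big(W^*-W^*_{\TU}\big)>0 .
\]
\end{theorem}

Topping up would be harmless in each class taken alone. To see why it is costly in the mixture, note that the one-class optimum subsidizes some consumers whose weight is below $\alpha$. It does so only to keep them from claiming larger subsidies meant for others. Inelastic consumers would not make that claim, so the money spent on them is wasted. A ban lets the planner confine these subsidies to a grid of sizes. With spacing $L$, she loses $o(L)$ on elastic consumers and saves an amount of order $L$ on inelastic ones. Topping up defeats the scheme, because a consumer can take the next smaller size and buy the difference.

\section{Optimal Redistribution: Smooth Subsidies}\label{sec:smooth}

\subsection{Characterization of Local Optimality}

Let $\bar S$ be regular on $N$. Say that it is \emph{locally optimal on $N$} under a given rule if, for each compact interval $I\subset N$, there is $\delta>0$ such that $W(S)\le W(\bar S)$ for every available program $S$ with $S=\bar S$ off $I$ and $\sup|S-\bar S|\le\delta$. The reform need not be continuous.

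With $\omega$ evaluated at $(\vartheta_e(y),e)$, define
\begin{equation}\label{eq:coeff}
r_e(y)=(\omega-\alpha)h_e(y)+\alpha\,\frac{\mathrm d}{\mathrm dy}\big[\bar S'(y)\eps_e(y)h_e(y)\big],\qquad
\chi_e(y)=-\alpha c\,\frac{v_e''(y)}{v_e'(y)}\,h_e(y).
\end{equation}
The first is the value of raising the utility of class $e$ at $y$, including the effect on spending. The second is the cost of displacing its consumption. For $\lambda,\tau>0$, let
\[
m_\lambda(\tau)=2(\tau\wedge\lambda)-\frac{(\tau\wedge\lambda)^2}{\tau},
\]
and define the \emph{sawtooth index}
\begin{equation}\label{eq:Gamma}
\Gamma(y,\lambda)=\int\Big[r_e(y)\,m_\lambda(\eps_e(y))-\chi_e(y)\,(\eps_e(y)\wedge\lambda)^2\Big]\dd G(e).
\end{equation}

\begin{theorem}\label{thm:smooth}
Let $\bar S$ be regular on $N$, with $0<\bar S(y)<cy$ on $N$. Without topping up:
\begin{enumerate}[label=(\roman*)]
\item if $\bar S$ is locally optimal on $N$, then $\int r_e(y)\dd G(e)=0$ and $\Gamma(y,\lambda)\le0$ for all $y\in N$ and $\lambda>0$;
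\item if $\int r_e(y)\dd G(e)=0$ and $\Gamma(y,\lambda)<0$ for all $y\in N$ and $\lambda>0$, then $\bar S$ is locally optimal on $N$.
\end{enumerate}
If $\bar S$ is nondecreasing and $\bar S'>0$ on $N$, both statements also hold with topping up.
\end{theorem}

\subsection{Discussion}

The index measures the effect of adding to $\bar S$ the sawtooth
\[
q\mapsto\frac{\dist(q,L\mathbb Z)^2}{2\lambda}
\]
with a short period $L$. Consumers with $\eps\ge\lambda$ all move to the tips of the teeth. The others move part of the way or are already close. The content of the theorem is that every small reform has, to leading order, the welfare effect of a nonnegative combination of these sawteeth.

For $\lambda\ge\max_e\eps_e(y)$, the index equals $\int(r_e\eps_e-\chi_e\eps_e^2)\dd G$. Its sign is the second-order condition for smooth reforms. The other values of $\lambda$ add real restrictions. Let $\alpha=2$, let the two groups of the example after Corollary~\ref{cor:two} be present at every $y\in N$, and let $\bar S$ be a small inframarginal subsidy that is constant on $N$. The first-order condition holds, and $\Gamma$ has the sign of the left side of \eqref{eq:cov} minus the right side. That difference is $11-37/2<0$ for $\lambda\ge12$, but $3-5/2>0$ for $\lambda=4$.

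With one class, the first-order condition forces $r_e=0$, so $\Gamma<0$ automatically. This is why sawteeth never help in the one-dimensional theory.

\section{Concluding Remarks}\label{sec:conclusion}

When demand curves cross, a ban on topping up lets the planner screen on flexibility through the sizes she offers. This can raise the return to a small program, and it can be valuable even when need and demand are aligned. If elasticities are ordered, its value can be computed from a recursion over the options that consumers skip.

Three questions remain open. Where \eqref{eq:cov} fails, we show that the one-dimensional statistic understates the return, but we have no closed form for the return itself. Theorem~\ref{thm:smooth} does not cover reforms at the edges of the consumption distribution. And with several classes the exclusion of lotteries may be restrictive, since risk is another way to screen on curvature.

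\appendix
\section{Proofs of Main Results}\label{app}

Throughout, $K$ denotes a positive constant that may change from line to line.

\subsection{Preliminary Analysis}\label{app:prelim}

Let $\Psi_e=v_e^{-1}$. For any menu, $U(\cdot,e)$ is convex, and its derivative is $\nu=v_e(q)$ almost everywhere \citep{MS02}. Since the payment is $\theta\nu-U$, welfare depends on the menu only through $U$:
\begin{equation}\label{eq:welfare}
W=\E\big[(\omega-\alpha)U+\alpha\big(\theta\nu-c\Psi_e(\nu)\big)\big].
\end{equation}

\begin{lemma}\label{lem:cont}
If two menus give utilities with $\sup|U-\tilde U|\le\eta$, then $\int_\Theta(\nu-\tilde\nu)^2\dd\theta\le4v_e(A)\eta$ in each class, and their welfare differs by at most $K(\eta+\sqrt\eta)$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\int(\nu-\tilde\nu)^2\dd\theta=\big[(U-\tilde U)(\nu-\tilde\nu)\big]_{\min\Theta}^{\max\Theta}-\int(U-\tilde U)\dd(\nu-\tilde\nu).
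\]
Each term is at most $2v_e(A)\eta$ in absolute value, because $\nu$ and $\tilde\nu$ are monotone with values in $[0,v_e(A)]$. The second claim follows from \eqref{eq:welfare} and the Cauchy--Schwarz inequality, as $f$ is bounded and $\Psi_e$ is Lipschitz.
\end{proof}

We may also take tariffs to be nondecreasing. Replacing $T$ by $\hat T(q)=\min_{q'\ge q}T(q')$ yields a program with the same utilities, hence the same welfare. If $S$ is nondecreasing, then $\hat T$ is $c$-Lipschitz, so the new program is nondecreasing too. To check this, let $q<\tilde q$ and let $q'$ attain $\hat T(q)$. If $q'\ge\tilde q$, then $\hat T(\tilde q)=\hat T(q)$. Otherwise $\hat T(\tilde q)\le T(\tilde q)\le T(q')+c(\tilde q-q')\le\hat T(q)+c(\tilde q-q)$.

\subsection{Proof of Theorem~\ref{thm:tree}}

\paragraph{Geometry.} For class $e$, draw each option $a$ at the point $(v_e(q_a),t_a)$. For $a\prec b\prec d$, the inequality $\theta_e(a,b)\ge\theta_e(b,d)$ says that $b$ lies weakly above the chord $ad$, that is,
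\[
\frac{t_b-t_a}{t_d-t_a}\ge\frac{v_e(q_b)-v_e(q_a)}{v_e(q_d)-v_e(q_a)} .
\]
By Assumption~\ref{ass:order} and the definition of the fictitious classes, $v_{e'}$ is a convex transform of $v_e$ whenever $e'>e$. The right side is therefore nonincreasing in $e$. It is also continuous, and it tends to zero as $e\to\infty$. Hence $\kappa(a,b,d)$ is well defined. Being weakly above a chord persists as $e$ rises, and being weakly below it persists as $e$ falls. If $\kappa(a,b,d)>0$, then $b$ lies exactly on the chord for that class.

Let $\cC$ be a chain from $a$ to $d$. Call it \emph{flat at $z$} if, for class $z$, all its points lie weakly above the chord $ad$. Every chain is flat at $\infty$ by convention. Let $\Pi_e(\cC)$ be the expectation in class $e$ of $g$ at the option chosen from $\cC$, minus $g(a;\theta,e)$. Let $\Pi(\cC)=\int\Pi_e(\cC)\dd G$. For an interior point $b$, let $\cC_1$ and $\cC_2$ be the parts from $a$ to $b$ and from $b$ to $d$. We use two facts.
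\begin{enumerate}[label=(F\arabic*)]
\item If $\cC$ is flat at $e$, then $\Pi_e(\cC)=\pi_e(a,d)$. Indeed, every level other than $\theta_e(a,d)$ chooses an endpoint.
\item If, for class $e$, the point $b$ lies weakly below every chord from an earlier point of $\cC$ to a later one, then $\Pi_e(\cC)=\Pi_e(\cC_1)+\Pi_e(\cC_2)$. Indeed, $b$ is then optimal for some level $\theta_0\in\R$. Higher levels choose $b$ from $\cC_1$ and make the same choice from $\cC_2$ as from $\cC$. Lower levels do the reverse.
\end{enumerate}
Say that $b$ \emph{splits} $\cC$ if $\cC_1$ and $\cC_2$ are both flat at $\kappa(a,b,d)$.

\begin{lemma}\label{lem:split}
\begin{enumerate}[label=(\alph*)]
\item If $b$ splits $\cC$, then $\cC$ is flat at $\kappa(a,b,d)$, and $\Pi(\cC)=\Pi(\cC_1)+\Pi(\cC_2)+\Xi(a,b,d)$.
\item If $\cC$ has an interior point and is flat at $z$, then some $b$ with $\kappa(a,b,d)\le z$ splits it.
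\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\kappa=\kappa(a,b,d)$. For $e\ge\kappa$, both parts are flat and $b$ is weakly above $ad$, so $\cC$ is flat. Applying (F1) to $\cC$, $\cC_1$, and $\cC_2$ gives the integrand of $\Xi$. Now let $e<\kappa$. Then $\kappa>0$, so for class $\kappa$ the point $b$ is on $ad$ while all other points are weakly above it. Thus $b$ is weakly below every chord from an earlier point to a later one. This persists down to $e$, and (F2) applies.

(b) Let $\kappa$ be the largest value of $\kappa(a,b,d)$ over interior points $b$. Then $\kappa\le z$ and $\cC$ is flat at $\kappa$. If $\kappa>0$, take a maximizer $b$. For class $\kappa$ the chords $ab$ and $bd$ lie along $ad$, so both parts are flat. If $\kappa=0$, take an interior point $b$ with the least vertical height above $ad$ for class $0$. The chords $ab$ and $bd$ never exceed that height, and all other interior points have at least that height. Again both parts are flat.
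\end{proof}

\paragraph{Parts (i) and (ii).} We claim that $V(a,d;z)$ is the maximum of $\Pi$ over chains from $a$ to $d$ that have admissible steps and are flat at $z$. Argue by induction on $q_d-q_a$. The two-point chain accounts for $V_0$. By Lemma~\ref{lem:split}, any longer chain splits at some $b$ allowed in \eqref{eq:bellman}, and its value is at most the corresponding bracket. Conversely, take any allowed $b$ whose bracket is finite, and join chains attaining $V(a,b;\kappa)$ and $V(b,d;\kappa)$. The point $b$ splits the joined chain. By Lemma~\ref{lem:split}(a), that chain is flat at $\kappa\le z$ and attains the bracket. This proves the claim, and $z=\infty$ gives (i).

There are $O(n^6)$ brackets, one for each triple $(a,b,d)$. Compute them in order of $q_d-q_a$. Each needs two values of $V$, and each of these is a maximum of $O(n^2)$ numbers already computed. Recording the maximizers gives (ii).

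\paragraph{Part (iii).} By Lemma~\ref{lem:cont}, it is enough to pass from programs to ladders and back while changing utilities by at most $K\Delta$.

Take a program with a nondecreasing tariff $T$, and set $k_j=\lfloor T(j\Delta)/(c\Delta)\rfloor$. This sequence is nondecreasing, with $0\le k_j\le j$. For each value that it takes, keep the point $(j,k_j)$ with the largest $j$. The result is a chain from a free option to the quantity $A$. If $(j',k')$ follows $(j,k)$, then $k'=k_{j+1}\le j+1$. With topping up, $T$ is $c$-Lipschitz, so $k'=k+1$. The chain is therefore a ladder. Each $(q,T(q))$ is matched by a ladder option that costs no more and has quantity at least $q-\Delta$. Each ladder option is available under $T$ for at most $c\Delta$ more.

Conversely, offer a ladder as the menu. Consider a market purchase of $q$, and let $j=\lfloor q/\Delta\rfloor$. By admissibility, the first ladder option with quantity at least $j\Delta$ costs at most $jc\Delta\le cq$. With topping up, consider also an option supplemented by $s$ units. Climb $\lfloor s/\Delta\rfloor$ steps from that option, stopping if the top is reached. This costs at most $cs$ and falls short of the supplemented quantity by at most $\Delta$. So access to the market raises utilities by at most $K\Delta$. \qed

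\subsection{Small Reforms}\label{app:small}

We first study a benchmark with quadratic losses. Let $\sigma:\R\to\R$ be bounded and upper semicontinuous. For $\tau>0$, let
\[
u(y,\tau)=\max_{q\in\R}\Big[\sigma(q)-\frac{(q-y)^2}{2\tau}\Big].
\]
Let $Q(y,\tau)$ be the largest maximizer, and let $D(y,\tau)=(Q(y,\tau)-y)^2/2$. By revealed preference, any selection of maximizers is nondecreasing in $y$, and $D$ is nondecreasing in $\tau$. By the envelope theorem,
\begin{equation}\label{eq:env}
u(y,\tau')-u(y,\tau)=\int_\tau^{\tau'}\frac{D(y,s)}{s^2}\dd s .
\end{equation}

\begin{lemma}\label{lem:concave}
Let $0<\tau_0<\tau_1$ and $y_1<y_2$, and put $z_i=Q(y_i,\tau_1)-y_i$. There is a finite measure $\mu\ge0$ on $[\tau_0,\tau_1]$ such that
\[
\left|\int_{y_1}^{y_2}D(y,\tau)\dd y-\int(\tau\wedge\lambda)^2\dd\mu(\lambda)\right|\le3\big(|z_1|^3+|z_2|^3\big)\qquad\text{for all }\tau\in[\tau_0,\tau_1].
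\]
\end{lemma}

\begin{proof}
Let $q_i=y_i+z_i$, so that $q_1\le q_2$. For $\tau\in(0,\tau_1]$, let $y_i(\tau)=q_i-\tau z_i/\tau_1$. This is a convex combination of $q_i$ and $y_i$, and $y_1(\tau)<y_2(\tau)$. The quantity $q_i$ is optimal for $(y_i(\tau),\tau)$ if and only if
\[
\sigma(q)-\sigma(q_i)\le\frac{(q-q_i)z_i}{\tau_1}+\frac{(q-q_i)^2}{2\tau}\qquad\text{for all }q .
\]
This holds at $\tau_1$, and hence at every smaller $\tau$. Types strictly between $y_1(\tau)$ and $y_2(\tau)$ therefore choose in $[q_1,q_2]$. Define
\[
Z(\tau)=\int_{y_1(\tau)}^{y_2(\tau)}D(y,\tau)\dd y+\frac{(y_1(\tau)-q_1)^3-(y_2(\tau)-q_2)^3}{6}.
\]
We claim that $Z$ is a nonnegative, nondecreasing, concave function of $\tau^2$.

First restrict choices to a finite set $P\subset[q_1,q_2]$ that contains $q_1$ and $q_2$. Almost every type chooses a vertex of the lower convex hull of the points $(q,\,q^2/(2\tau)-\sigma(q))$, $q\in P$. Let the vertices be at $q_1=p_0<\dots<p_m=q_2$. Put $L_i=p_i-p_{i-1}$ and $s_i=[\sigma(p_i)-\sigma(p_{i-1})]/L_i$. The choice switches from $p_{i-1}$ to $p_i$ at $y=(p_{i-1}+p_i)/2-\tau s_i$, and these points lie in $[y_1(\tau),y_2(\tau)]$. Integrating $(p_i-y)^2/2$ between them gives
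\[
Z(\tau)=\sum_{i=1}^m\frac{(L_i/2-\tau s_i)^3+(L_i/2+\tau s_i)^3}{6}=\frac1{24}\sum_{i=1}^mL_i^3+\frac{\tau^2}{2}\sum_{i=1}^mL_is_i^2 .
\]
Lowering $\tau$ adds a convex function to the heights, so a vertex remains a vertex. The set of vertices thus shrinks as $\tau$ rises. Deleting a vertex weakly lowers $\sum L_is_i^2$, by Jensen's inequality. Moreover, $Z$ is continuous by dominated convergence. So $Z$ is nonnegative and piecewise linear in $\tau^2$, with nonnegative and nonincreasing slopes.

In general, take increasing finite sets $P$ over which the graph of $\sigma$ becomes dense in its graph over $[q_1,q_2]$. The restricted values converge to $u(y,\tau)$ between $y_1(\tau)$ and $y_2(\tau)$. After adding $y^2/(2\tau)$ they are convex in $y$, with derivative equal to the choice divided by $\tau$. The choices therefore converge almost everywhere, and $Z$ converges pointwise. This proves the claim.

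As a function of $\tau^2$, replace $Z$ by its chord from the origin below $\tau_0^2$, and by a constant above $\tau_1^2$. The result is concave, so it equals $\int(\tau\wedge\lambda)^2\dd\mu$ for some $\mu\ge0$ on $[\tau_0,\tau_1]$.

It remains to compare the ranges of integration. At $\tau$, both $y_i$ and $y_i(\tau)$ have an optimal choice within $|z_i|$ of $y_i$. By monotonicity, so do the types between them. These types fill an interval of length at most $|z_i|$ and have $D\le2z_i^2$. Together with the cubic term in $Z$, each endpoint contributes an error of at most $(2+\frac16)|z_i|^3$.
\end{proof}

Now let $\bar S$ be regular on $N$. Fix compact intervals $I$ and $I'$ with $I\subset\operatorname{int}I'\subset I'\subset N$. A \emph{reform} is an upper semicontinuous function $\sigma$ that vanishes off $I$, with $\sup|\sigma|\le\delta$.

Let $\ell_e(y,q)$ be what type $(\vartheta_e(y),e)$ loses under $\bar S$ by choosing $q$ instead of $y$. This function is lower semicontinuous and vanishes only at $q=y$. Its second derivative in $q$ at that point is $-\vartheta_ev_e''-\bar S''=1/\eps_e(y)$. By compactness, uniformly over $e\in\cE$ and $y\in I'$,
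\begin{equation}\label{eq:loss}
\ell_e(y,q)\ge\frac{(q-y)^2}{K},\qquad \ell_e(y,q)=\frac{(q-y)^2}{2\eps_e(y)}\,(1+o(1))\quad\text{as }q\to y .
\end{equation}
Under $\bar S+\sigma$, this type gains $w_e(y)=\max_q[\sigma(q)-\ell_e(y,q)]$. Let $q_e(y)$ be his choice and $D_e(y)=(q_e(y)-y)^2/2$. By \eqref{eq:loss}, $|q_e(y)-y|\le K\sqrt\delta$. For small $\delta$, types with $y\in I'$ farther than $K\sqrt\delta$ from $I$ are therefore unaffected. So are all types beyond $I'$, because choices are monotone in $\theta$.

For continuous functions $r$ and $\chi$ on $\cE\times N$, not necessarily those in \eqref{eq:coeff}, define $\Gamma$ by \eqref{eq:Gamma} and set
\[
\Phi(\sigma)=\iint_{I'}\big[r_ew_e-\chi_eD_e\big]\dd y\dd G,\qquad \cD(\sigma)=\iint_{I'}D_e\dd y\dd G .
\]

\begin{lemma}\label{lem:saw}
Suppose $\int r_e(y)\dd G(e)=0$ for all $y\in N$.
\begin{enumerate}[label=(\alph*)]
\item If $\Gamma\le0$ on $N\times(0,\infty)$, then $\Phi\le o(1)\,\cD$ as $\delta\to0$, uniformly over reforms. If $\Gamma<0$ there, then $\Phi\le-\cD/K$ for small $\delta$.
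\item Suppose $\Gamma(y_0,\lambda)>0$ with $y_0\in\operatorname{int}I$. Let $L=\gamma/n$, and let $\sigma(q)=\dist(q-y_0,L\mathbb Z)^2/(2\lambda)$ on $[y_0,y_0+\gamma]$ and $\sigma=0$ elsewhere. There is $K$ such that, for each small $\gamma$ and all large $n$, we have $\Phi\ge\gamma L^2/K$ and $\cD\le K\gamma L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $0<\tau_0<\tau_1$ with $2\tau_0\le\eps_e(y)\le\tau_1/2$ on $\cE\times I'$. For (b), require also $\lambda\in[\tau_0,\tau_1]$. Fix $\eta\in(0,1/4)$. Implied constants below do not depend on $\eta$, $\gamma$, $\delta$, or $\sigma$.

\emph{Step 1: one short interval.} Let $Y\subset I'$ be an interval of length at most $2\gamma$, let $y_0\in Y$, and write $\eps=\eps_e(y_0)$. If $\gamma$ and $\delta$ are small enough given $\eta$, then $r_e$ and $\chi_e$ vary by at most $\eta$ on $Y$. Moreover, by \eqref{eq:loss},
\[
(1-\eta^2)\frac{(q-y)^2}{2\eps}\le\ell_e(y,q)\le(1+\eta^2)\frac{(q-y)^2}{2\eps}
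\]
for $y\in Y$ and $|q-y|\le K\sqrt\delta$. This range contains both the actual choices and the benchmark choices for $\tau\le\tau_1$. Let $\eps^-=\eps/(1+\eta)$ and $\eps^+=\eps/(1-\eta)$. Then
\begin{equation}\label{eq:sandwich}
u(y,\eps^-)\le w_e(y)\le u(y,\eps^+),\qquad
\frac{1-\eta}{1+\eta}\,D(y,\eps^-)\le D_e(y)\le\frac{1+\eta}{1-\eta}\,D(y,\eps^+).
\end{equation}
The first pair is immediate. For the second, optimality of $q_e(y)$ and of $Q(y,\eps^\mp)$ in their respective problems gives
\[
(1-\eta^2)D_e-(1+\eta^2)D(y,\eps^\mp)\le\eps\big[\sigma(q_e(y))-\sigma(Q(y,\eps^\mp))\big]\le(1\pm\eta)\big[D_e-D(y,\eps^\mp)\big],
\]
which rearranges to the two bounds.

Suppose that a measure $\mu\ge0$ on $[\tau_0,\tau_1]$, of mass $|\mu|$, and a number $\rho$ satisfy
\begin{equation}\label{eq:approx}
\left|\int_YD(y,\tau)\dd y-\int(\tau\wedge\lambda)^2\dd\mu\right|\le\rho\qquad\text{for all }\tau\in[\tau_0,\tau_1].
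\end{equation}
Since $m_\lambda'(\tau)=(\tau\wedge\lambda)^2/\tau^2$, equations \eqref{eq:env} and \eqref{eq:sandwich} yield
\begin{align}
\int_Y\big[w_e(y)-u(y,\tau_0)\big]\dd y&=\int\big[m_\lambda(\eps)-m_\lambda(\tau_0)\big]\dd\mu+O(\eta|\mu|+\rho),\notag\\
\int_YD_e(y)\dd y&=\int(\eps\wedge\lambda)^2\dd\mu+O(\eta|\mu|+\rho).\label{eq:celld}
\end{align}
Both integrands on the left are nonnegative. Weighting them by $r_e(y)$ and $\chi_e(y)$, instead of $r_e(y_0)$ and $\chi_e(y_0)$, therefore causes an error of the same order. The terms $u(y,\tau_0)$ and $m_\lambda(\tau_0)$ do not depend on $e$, so they vanish when integrated against $r_e\dd G$. Hence
\begin{equation}\label{eq:cell}
\iint_Y\big[r_ew_e-\chi_eD_e\big]\dd y\dd G=\int\Gamma(y_0,\lambda)\dd\mu(\lambda)+O(\eta|\mu|+\rho).
\end{equation}

\emph{Step 2: part (a).} Divide $I'$ into intervals of equal length $\gamma$, short enough that the first and last are at a positive distance from $I$. Inside the $j$th interval, pick $y_j$ at which $D(\cdot,\tau_1)$ is at most its average over that interval. For small $\delta$, the cells $[y_j,y_{j+1}]$ cover every affected type, actual or benchmark. Lemma~\ref{lem:concave} gives \eqref{eq:approx} on each cell, with a measure $\mu_j$ and $\rho_j=3(|z_j|^3+|z_{j+1}|^3)$.

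Let $M=\sum_j|\mu_j|$. Since $|z_j|\le K\sqrt\delta$ and $z_j^2=2D(y_j,\tau_1)$,
\[
\sum_j\rho_j\le\frac{K\sqrt\delta}{\gamma}\int_{I'}D(y,\tau_1)\dd y\le\frac{K\sqrt\delta}{\gamma}\Big(\tau_1^2M+\sum_j\rho_j\Big).
\]
Thus $\sum_j\rho_j\le\eta M$ once $\delta$ is small given $\eta$ and $\gamma$. Summing \eqref{eq:cell} gives
\[
\Phi=\sum_j\int\Gamma(y_j,\lambda)\dd\mu_j(\lambda)+O(\eta M).
\]
Summing \eqref{eq:celld} gives $M/K\le\cD\le KM$ for small $\eta$. Since $\eta$ is arbitrary and $\Gamma$ is continuous on the compact set $I'\times[\tau_0,\tau_1]$, both claims follow.

\emph{Step 3: part (b).} The tips of the sawtooth are global maxima of $\sigma$, so a benchmark type between two adjacent tips chooses between them. Measure $y$ and $q$ from the midpoint of the tips. If $\tau\ge\lambda$, almost every type moves to the nearest tip. If $\tau<\lambda$, the choice is $y/(1-\tau/\lambda)$, truncated to $[-L/2,L/2]$. In both cases, when $y$ is uniform over the period, $|q-y|$ is uniform on $[0,L(\tau\wedge\lambda)/(2\lambda)]$. The average of $D$ is therefore $L^2(\tau\wedge\lambda)^2/(24\lambda^2)$.

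Let $Y=[y_0,y_0+\gamma]$. The two half-periods at its ends, and the affected types outside it, fill a set of length $O(L)$. Gains and squared displacements there are $O(L^2)$. So \eqref{eq:approx} holds with $\rho=O(L^3)$ and $\mu$ a point mass of size $\gamma L^2/(24\lambda^2)$ at $\lambda$. By \eqref{eq:cell},
\[
\Phi=\frac{\gamma L^2}{24\lambda^2}\big[\Gamma(y_0,\lambda)+O(\eta)\big]+O(L^3),\qquad \cD=O(\gamma L^2).
\]
Choose $\eta$ small, then $\gamma$ small, and then $n$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scope}}

Write $w=U-U^{\LF}$.

\paragraph{Topping up.} The program $S$ is nondecreasing and right-continuous, zero below $I$, and constant above $I$. Extend it to $\R$ accordingly, so that $S(q)=\int_I\mathbf 1\{q\ge y\}\dd S(y)$. No consumer chooses less than $x$. By uniform strong concavity, none chooses more than $x+K\sqrt\delta$. Therefore
\[
S(x)\le w\le S(q)\le S(x+K\sqrt\delta).
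\]
Since $x$ has a bounded density near $I$,
\begin{align*}
\E[\omega w]&=\int_I\Big(\E[\omega\mathbf 1\{x\ge y\}]+O(\sqrt\delta)\Big)\dd S(y),\\
\E[S(q)]&=\int_I\Big(\Prob(x\ge y)+O(\sqrt\delta)\Big)\dd S(y).
\end{align*}
The probability is bounded away from zero on $I$. The ratio is thus at most $\max_{y\in I}\E[\omega\mid x\ge y]+O(\sqrt\delta)$. A single option at a maximizer attains this bound in the limit.

\paragraph{No topping up.} Let $\bar\omega(y)=\E[\omega\mid x=y]$ and $\bar h=\int h_e\dd G$. Conditional expectations given $x=y$ weight class $e$ by $h_e(y)/\bar h(y)$.

Take $S=\delta\phi$ with $\phi\ge0$ smooth and supported in $I$. By \eqref{eq:loss}, displacements are $O(\delta)$, so both $w$ and $S(q)$ equal $\delta\phi(x)+O(\delta^2)$. The return tends to $\int\bar\omega\phi\bar h\big/\int\phi\bar h$. Concentrating $\phi$ shows that $R(I)\ge\max_I\bar\omega$.

Now apply Section~\ref{app:small} with $\bar S=0$, $r_e=(\omega-\bar\omega)h_e$, and $\chi_e=\bar\omega h_e/\eps_e$. Then $\int r_e\dd G=0$, and
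\[
\frac{\Gamma(y,\lambda)}{\bar h(y)}=2\Cov(\omega,\eps\wedge\lambda\mid x=y)-\E\!\left[\omega\,\frac{(\eps\wedge\lambda)^2}{\eps}\;\middle|\;x=y\right].
\]
So \eqref{eq:cov} says that $\Gamma\le0$. Each consumer costs $S(q)=w_e+\ell_e$, where $w_e\ge0$ and $\ell_e=(1+o(1))D_e/\eps_e$. It follows that
\begin{equation}\label{eq:return}
\E[\omega w]-\E[\bar\omega(x)S(q)]=\Phi+o(\cD),\qquad \cD\le K\,\E[S(q)].
\end{equation}
Only consumers with $x$ within $K\sqrt\delta$ of the support of $S$ receive a subsidy. If \eqref{eq:cov} holds, Lemma~\ref{lem:saw}(a) and \eqref{eq:return} therefore give $R(I)\le\max_I\bar\omega$.

If \eqref{eq:cov} fails at $(y_0,\lambda)$, use the sawtooth of Lemma~\ref{lem:saw}(b) on $Y=[y_0,y_0+\gamma]$. For large $n$ it is a program, with positive cost at most $K\gamma L^2$. By \eqref{eq:return}, $R(Y)\ge\min_Y\bar\omega+1/K$, where $K$ does not depend on $\gamma$. Since $\bar\omega$ is continuous, $R(Y)>\max_Y\bar\omega$ for small $\gamma$. \qed

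\subsection{Proof of Corollary~\ref{cor:two}}

All expectations are conditional on $x=y$. Under the first hypothesis, the covariance in \eqref{eq:cov} is nonpositive. For the second, rewrite \eqref{eq:cov} as
\[
\E[\omega\,m_\lambda(\eps)]\le2\E[\omega]\E[\eps\wedge\lambda],
\]
and note that $m_\lambda(\eps)\le\min\{\eps,2\lambda\}\le2(\min_e\eps_e\wedge\lambda)$. For large $\lambda$, the inequality reads $\E[\omega\eps]\le2\E[\omega]\E[\eps]$. It fails with two classes if one is sufficiently small, carries all the weight, and is more than twice as responsive as the other. \qed

\subsection{Proof of Theorem~\ref{thm:positive}}

Let $\cP$ be the set of programs with nondecreasing tariffs, and let $\cP_{\TU}$ consist of its nondecreasing members. By Section~\ref{app:prelim}, we may restrict attention to these sets. Members of $\cP_{\TU}$, and their tariffs, are $c$-Lipschitz, so $\cP_{\TU}$ is compact in the uniform norm.

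Let $J(S)$ be the welfare gain over laissez-faire in the original economy. It is continuous in the uniform norm by Lemma~\ref{lem:cont}. Let $J_k(S)$ be the gain per consumer in the inelastic class, and put
\[
J_\infty(S)=\E[(\omega-\alpha)S(x)],\qquad \Lambda_\beta=(1-\beta)J+\beta J_\infty .
\]

\paragraph{Step 1: the limit in $k$.} We show that
\begin{equation}\label{eq:limit}
\liminf_{k\to\infty}\big(W^*-W^*_{\TU}\big)\ge\sup_{\cP}\Lambda_\beta-\max_{\cP_{\TU}}\Lambda_\beta .
\end{equation}
At market prices, an inelastic consumer who moves from $x$ to $q$ loses
\[
\ell_k(q)=c\int_x^q\Big[1-\big(v'(s)/v'(x)\big)^k\Big]\dd s .
\]
Since $-v''/v'$ is bounded away from zero,
\[
\ell_k(q)\ge c(q-x)-K/k\quad\text{for }q\ge x,\qquad \ell_k(q)\ge k(x-q)^2/K\quad\text{for }q\le x .
\]
He gains $w_k=\max_q[S(q)-\ell_k(q)]$. If $q_k$ is his choice, then $J_k(S)=\E[(\omega-\alpha)w_k-\alpha\ell_k(q_k)]$.

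For $S\in\cP_{\TU}$, we have $S(x)\le w_k\le S(x)+K/k$. Hence $J_k\le J_\infty+K/k$ uniformly on $\cP_{\TU}$.

For $S\in\cP$ and $\eta\in(0,1)$, consider the program $(1-\eta)S$. It rises by at most $(1-\eta)c$ per unit, so the two bounds on $\ell_k$ force $q_k\to x$. Optimality gives $0\le\ell_k(q_k)\le(1-\eta)[S(q_k)-S(x)]$. By upper semicontinuity, $\ell_k(q_k)\to0$ and $w_k\to(1-\eta)S(x)$. Dominated convergence gives $J_k((1-\eta)S)\to(1-\eta)J_\infty(S)$. Letting $\eta\to0$ proves \eqref{eq:limit}.

\paragraph{Step 2: some consumers with low weights are subsidized.} Let $\omega(\theta^*)=\alpha$. Let $\underline x$ and $x^*$ be the laissez-faire consumption of the lowest level and of $\theta^*$. We claim that, for small $\beta$, every maximizer of $\Lambda_\beta$ on $\cP_{\TU}$ has the following property:
\begin{equation}\label{eq:property}
S>0\text{ and $T$ is nonconstant on some compact interval }Y\subset(\underline x,x^*).
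\end{equation}
This property is open in $\cP_{\TU}$. As $\beta\to0$, limit points of maximizers of $\Lambda_\beta$ maximize $J$. By compactness, it suffices to verify \eqref{eq:property} for maximizers of $J$ on $\cP_{\TU}$.

Let $\Omega(\theta)=\int_\theta^{\max\Theta}(\omega-\alpha)f$. By our assumptions, $\Omega$ has exactly one zero $\theta^L$ below $\max\Theta$. This zero lies in $(\min\Theta,\theta^*)$, and $\Omega>0$ on $(\theta^L,\max\Theta)$. Let $\varphi(\theta)=\theta+\Omega(\theta)/[\alpha f(\theta)]$. \citet[Theorem~3 and Appendix~A.1]{KW26} prove that the optimal allocation in the original economy is essentially unique under either rule. It gives each $\theta\ge\theta^L$ the market demand of level $\bar\varphi(\theta)$, where $\bar\varphi$ is the ironing of $\varphi$ on $[\theta^L,\max\Theta]$. By the min--max formula \citep{BBBB72},
\[
\bar\varphi(\theta)=\inf_{s_2\ge\theta}\ \sup_{\theta^L\le s_1\le\theta}\ \frac{\int_{s_1}^{s_2}\varphi f}{\int_{s_1}^{s_2}f}.
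\]
Hence $\theta<\bar\varphi(\theta)\le\max_{[\theta^L,\theta]}\varphi$ for $\theta\in(\theta^L,\max\Theta)$. The upper bound tends to $\theta^L$ as $\theta\downarrow\theta^L$.

Almost every level slightly above $\theta^L$ therefore chooses some $q\in(\underline x,x^*)$ that exceeds his laissez-faire consumption. This requires $S(q)>0$. It also requires $T(q')>T(q)$ for all $q'>q$. A short interval starting at $q$ satisfies \eqref{eq:property}.

\paragraph{Step 3: a ban improves on any such program.} Let $S\in\cP_{\TU}$ satisfy \eqref{eq:property}, and let $q(\theta)$ be a selection of the original class's choices. Form a finite set $P_n\subset Y$ as follows. Include $n+1$ equally spaced points, among them the endpoints of $Y$. In addition, for each interval $[i/n,(i+1)/n)$ that contains $\theta+q(\theta)$ for some $\theta$ with $q(\theta)\in Y$, include one such $q(\theta)$. Then $P_n$ has at most $Kn$ points. Define
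\[
T_n(q)=T\big(\min\{p\in P_n:p\ge q\}\big)\ \text{ on }Y,\qquad T_n=T\ \text{ elsewhere}.
\]
This tariff is nondecreasing and left-continuous, and $0\le T_n-T\le K/n$. Since $S$ is bounded away from zero on $Y$, the corresponding $S_n$ lies in $\cP$ for large $n$.

On $Y$, both $\alpha-\omega$ and the density of $x$ are bounded away from zero. Let $\Delta_j$ be the increments of $T$ between consecutive points of $P_n$. Their sum is a fixed positive number. Since $T$ is $c$-Lipschitz, the Cauchy--Schwarz inequality gives
\[
J_\infty(S_n)-J_\infty(S)\ge\frac1K\int_Y(T_n-T)\dd q\ge\frac1K\sum_j\frac{\Delta_j^2}{2c}\ge\frac1{Kn}.
\]

In the original class, nobody gains, and only levels with $q(\theta)\in Y$ can lose. Each such $\theta$ has a representative $\theta'$ with $q(\theta')\in P_n$ and $|\theta-\theta'|+|q(\theta)-q(\theta')|\le1/n$, because $q$ is monotone. By the incentive constraint of $\theta'$, switching to $q(\theta')$ costs $\theta$ at most
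\[
(\theta-\theta')\big[v(q(\theta))-v(q(\theta'))\big]\le K/n^2 .
\]
Thus $\sup|U_n-U|\le K/n^2$. By Lemma~\ref{lem:cont}, the functions $n(\nu_n-\nu)$ are bounded in $L^2(\Theta)$. Their integrals over subintervals tend to zero, so they converge weakly to zero. Expanding \eqref{eq:welfare},
\[
J(S_n)-J(S)=\alpha\int\big[\theta-c\Psi'(\nu)\big](\nu_n-\nu)f\dd\theta+O(n^{-2})=o(1/n).
\]
For any $\beta>0$, it follows that $\Lambda_\beta(S_n)>\Lambda_\beta(S)$ for large $n$. By Step 2, the right side of \eqref{eq:limit} is positive for all small $\beta>0$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

Use the notation of Section~\ref{app:small}, with $r$ and $\chi$ from \eqref{eq:coeff}. Consider the type $\theta=\vartheta_e(y)$, and let $q=q_e(y)$. His contribution to \eqref{eq:welfare} changes by
\[
(\omega-\alpha)w_e+\alpha\big[\theta\,(v_e(q)-v_e(y))-c\,(q-y)\big].
\]
The function $w_e$ is Lipschitz. By the envelope theorem, $w_e'=\vartheta_e'(y)[v_e(q)-v_e(y)]$ almost everywhere. By Taylor's theorem, uniformly as $\delta\to0$,
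\[
q-y=\frac{v_e(q)-v_e(y)}{v_e'(y)}-\frac{v_e''(y)}{v_e'(y)}\,D_e\,(1+o(1)).
\]
Since $\theta-c/v_e'(y)=-\bar S'(y)/v_e'(y)$, the bracket above equals
\[
-\bar S'(y)\,\eps_e(y)\,w_e'(y)+c\,\frac{v_e''(y)}{v_e'(y)}\,D_e\,(1+o(1)).
\]
Multiply by $h_e$ and integrate over $I'$ and over classes. The function $\bar S'\eps_eh_e=\bar S'f(\vartheta_e\mid e)/v_e'$ is continuously differentiable, and $w_e$ vanishes at the ends of $I'$. Integration by parts gives
\begin{equation}\label{eq:expansion}
W(\bar S+\sigma)-W(\bar S)=\Phi(\sigma)+o(\cD(\sigma)).
\end{equation}

\paragraph{Sufficiency.} By Lemma~\ref{lem:saw}(a), the right side of \eqref{eq:expansion} is nonpositive for all reforms once $\delta$ is small. This covers both rules.

\paragraph{Necessity.} Any Lipschitz reform with a small enough supremum yields a program, because $0<\bar S(y)<cy$ on $I$. If $\bar S$ is nondecreasing and $\bar S'>0$ on $I$, the new program is nondecreasing whenever the Lipschitz constant is also small enough.

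Take $\sigma=\pm\delta\phi$ with $\phi$ smooth and compactly supported in $N$. By \eqref{eq:loss}, displacements are $O(\delta)$, so $w_e=\pm\delta\phi+O(\delta^2)$ and $D_e=O(\delta^2)$. Local optimality and \eqref{eq:expansion} give $\iint r_e\phi\dd y\dd G=0$. As $\phi$ is arbitrary, $\int r_e\dd G=0$ on $N$.

Finally, suppose $\Gamma(y_0,\lambda)>0$. As $n\to\infty$, the suprema and the Lipschitz constants of the sawteeth in Lemma~\ref{lem:saw}(b) tend to zero, so they are eventually available. By that lemma and \eqref{eq:expansion}, they strictly raise welfare for large $n$. This contradicts local optimality. \qed

\end{document}
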